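# Contractible solution sets of extended linear complementarity problems and the conjectures of Jones–Gowda and Stone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended linear complementarity problem together with all translates of its polyhedron. We give a sign condition which is necessary and sufficient for every feasible translate to have a nonempty contractible solution set. The same condition is necessary and sufficient for every feasible translate to have a smooth merit function on a convex set that is exact in a sequential sense defined below. For the classical linear complementarity problem, the condition holds if and only if the matrix belongs to $P_0\cap Q_0$. This proves the conjecture of Jones and Gowda that such matrices have connected solution sets. The same argument proves Stone's conjecture that every fully semimonotone $Q_0$-matrix is a $P_0$-matrix.

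**Keywords:** extended linear complementarity, contractible solution set, merit function, $P_0$-matrix, $Q_0$-matrix, fully semimonotone matrix

**MSC 2020:** 90C33, 15B48, 65K05

## 1. Introduction

Let $M,N\in\mathbb R^{m\times n}$, let $\mathcal P\subset\mathbb R^m$ be a nonempty polyhedron and let $q\in\mathbb R^m$. The extended linear complementarity problem (XLCP) of Mangasarian and Pang [13] asks for $x,y\in\mathbb R^n$ with

$$Mx-Ny\in\mathcal P+q,\quad x\ge0,\quad y\ge0,\quad\langle x,y\rangle=0. \tag{1}$$

We call $q$ *feasible* if the first three conditions can be satisfied. For $m=n$ and $\mathcal P=\{0\}$, (1) is the horizontal problem. If also $N=I$, it is the classical linear complementarity problem (LCP). A square matrix is in $Q_0$ if all its feasible LCPs are solvable, and in $P_0$ if its principal minors are nonnegative.

Much of the work on the XLCP asks when it can be solved by minimizing a merit function. Let $(0^+\mathcal P)^*$ be the dual of the recession cone of $\mathcal P$. Mangasarian and Pang [13] showed that copositivity of $MN^T$ on this cone makes the stationary points of their bilinear program solutions. Gowda [10] extended row sufficiency to the XLCP for the same purpose. Andreani and Martínez [2] and Solodov [16] gave sufficient conditions for other merit functions. Each of these results concerns a particular reformulation, and leaves open how far a different one could go.

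Yu and Li [18] minimize a Fischer–Burmeister merit function by a trust region method. In their Lemma 4.1 they pass from local to global uniqueness by asserting that the solution set is convex. Convexity fails under copositivity (Example 5.1), but connectedness is enough for that step. This leads to the question of when the solution set is connected.

That question has remained open even for the LCP. Column sufficient matrices have convex solution sets [6]. Cao and Ferris [5] introduced the matrices all of whose solution sets are connected. Jones and Gowda [12] proved connectedness for a $P_0$-matrix when the solution set has a bounded component, and conjectured it for all matrices in $P_0\cap Q_0$. Murthy, Parthasarathy and Sriparna [15] verified the conjecture for nonnegative matrices, and certain block matrices were treated in [11].

A related conjecture concerns fully semimonotone matrices. These are the matrices whose LCP has a unique solution whenever $q$ is interior to a nonsingular complementary cone [7]. Stone [17] conjectured in 1981 that every such matrix in $Q_0$ is in $P_0$. Murthy and Parthasarathy [14] proved this for order at most four and for some special classes. We know of no earlier proof of either conjecture in general. The class $P_0\cap Q_0$ itself was described by Aganagić and Cottle [1] in terms of its principal pivot transforms.

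Our aim is to answer these questions with one sign condition. Call $\lambda\in(0^+\mathcal P)^*$ an *obstruction* if every index $i$ satisfies

$$(M^T\lambda)_i>0>(N^T\lambda)_i\quad\text{or}\quad(M^T\lambda)_i\le0\le(N^T\lambda)_i, \tag{2}$$

and the first alternative occurs at least once. We prove two main results.

* There is no obstruction if and only if the solution set of (1) is nonempty and contractible for every feasible $q$. This is also equivalent to the existence, for every feasible $q$, of an exact reformulation in the sense of Definition 2.1 (Theorem 3.1).
* For a $Q_0$-matrix, the following are equivalent: the $P_0$-property, full semimonotonicity, absence of obstructions, connectedness of all solution sets, and contractibility of all nonempty solution sets (Theorem 4.1 and Corollary 4.1).

The main new tool is Lemma 4.2. It eliminates one complementary pair from a tiling of a convex cone by complementary cones.

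Section 2 collects notation and standard facts. Section 3 treats the XLCP, and Section 4 the horizontal and classical problems. Examples are given in Section 5 and concluding remarks in Section 6.

## 2. Some preliminaries

Write $w=(x,y)$. Let $\mathcal F=\mathcal F(q)$ be the polyhedron defined by the first three conditions in (1), and let $\mathcal S=\mathcal S(q)$ be the solution set. Contractible sets are understood to be nonempty.

Let $c_i$ and $d_i$ be the $i$th columns of $M$ and $-N$, so that $Mx-Ny=\sum_i(x_ic_i+y_id_i)$. Condition (2) says that $\langle\lambda,c_i\rangle$ and $\langle\lambda,d_i\rangle$ are both positive or both nonpositive.

A *selection* $\sigma$ chooses at most one member of each pair $(c_i,d_i)$. Members are distinguished by their labels even if they are equal as vectors. The number of chosen members is $|\sigma|$, and $\sigma$ is *full* if $|\sigma|=n$. The convex cone they generate is $\operatorname{pos}\sigma$.

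Let $\mathcal S_\sigma$ be the face of $\mathcal F$ on which the variables of all unchosen members vanish. Then $\mathcal S$ is the union of the sets $\mathcal S_\sigma$. For feasible $q$ the polyhedron $\mathcal F$ has vertices, and we put

$$R=1+\max\{\|w\|_1:\ w\text{ is a vertex of }\mathcal F\},$$
$$\mathcal F_R=\{w\in\mathcal F:\|w\|_1\le R\},\quad \mathcal S_R=\mathcal S\cap\mathcal F_R,\quad \mathcal S^\delta=\{w:\operatorname{dist}(w,\mathcal S)\le\delta\}.$$

We use the nerve theorem in the following form [4]. A finite union of closed convex sets is homotopy equivalent to the nerve of the family. If the sets are enlarged to closed convex sets with the same nerve, then the inclusion of the unions is a homotopy equivalence.

**Lemma 2.1.** *If $\mathcal S\ne\emptyset$ and $\delta>0$ is small enough, then the inclusions $\mathcal S_R\subset\mathcal S\subset\mathcal S^\delta$ are homotopy equivalences.*

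*Proof.* A nonempty intersection of sets $\mathcal S_\sigma$ is a face of $\mathcal F$, so it contains a vertex. Hence intersecting with $\mathcal F_R$ does not change the nerve.

If some nonempty sets $\mathcal S_\sigma$ have no common point, then the minimum over $w$ of the largest $\ell_\infty$-distance from $w$ to them is positive, because it is the attained value of a linear program. Hence small closed neighborhoods also have the same nerve. □

The next fact is the existence of the Euler valuation [3, Section I.7].

**Lemma 2.2.** *On the linear span of the indicator functions of closed convex sets in $\mathbb R^k$ there is a linear functional $\chi$ with $\chi(1_C)=1$ for every nonempty closed convex $C$.*

By inclusion–exclusion and the nerve theorem, $\chi(1_{\mathcal S})$ is the usual Euler characteristic of $\mathcal S$.

For a closed convex set $\Omega$ and a $C^1$ function $\Psi$, we measure stationarity at $v\in\Omega$ by

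$$\gamma(v)=\max\{-\langle\nabla\Psi(v),\hat v-v\rangle:\ \hat v\in\Omega,\ \|\hat v-v\|\le1\}.$$

When $\Omega$ is the whole space, this is the quantity $\|\nabla\Psi(v)\|$ used in the stopping test of [18].

**Definition 2.1.** Let $q$ be feasible. An *exact reformulation* of (1) consists of a nonempty closed convex set $\Omega\subset\mathbb R^{2n}\times\mathbb R^p$, with $p\ge0$, and a $C^1$ function $\Psi\ge0$ on $\mathbb R^{2n}\times\mathbb R^p$, such that:

* (E1) there is a continuous map $z:\mathcal S_R\to\mathbb R^p$ with $(w,z(w))\in\Omega$ and $\Psi(w,z(w))=0$;
* (E2) if $(w_k,z_k)\in\Omega$ and $\Psi(w_k,z_k)\to0$, then $\operatorname{dist}(w_k,\mathcal S)\to0$, where the distance to the empty set is $+\infty$;
* (E3) if $v_k\in\Omega$, the values $\Psi(v_k)$ are bounded and $\gamma(v_k)\to0$, then $\Psi(v_k)\to0$.

Thus auxiliary variables are allowed, and the solutions of norm at most $R$ are retained. Any descent method that drives $\gamma$ to zero approaches $\mathcal S$. No formula for $\Psi$ is prescribed.

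We need a standard deformation lemma, whose proof we include.

**Lemma 2.3.** *Assume* (E3). *For every nonempty compact $C\subset\Omega$ and every $\eta>0$ there is a continuous map $T:C\to\Omega$ with $\Psi\circ T\le\eta$ which fixes the zeros of $\Psi$ in $C$.*

*Proof.* Let $b=\max_C\Psi$ and $A=\{v\in\Omega:\eta\le\Psi(v)\le b\}$. By (E3), $\gamma\ge2\varepsilon$ on $A$ for some $\varepsilon>0$. Hence each $a\in A$ has an open neighborhood $U_a$ and an associated point $\hat a\in\Omega$ such that

$$\Psi(v)>0,\quad\|\hat a-v\|\le2,\quad\langle\nabla\Psi(v),\hat a-v\rangle\le-\varepsilon\qquad(v\in U_a).$$

Take a smooth partition of unity subordinate to the sets $U_a$ and the complement of $A$, and let $\rho_a$ be the function belonging to $U_a$. The vector field $\sum_a\rho_a(v)(\hat a-v)$ is smooth and bounded, so it has a global flow. This flow preserves every closed half-space containing $\Omega$, and therefore preserves $\Omega$. It fixes the zeros of $\Psi$, never increases $\Psi$, and decreases $\Psi$ at rate at least $\varepsilon$ on $A$. Let $T$ be the flow map at time $b/\varepsilon$. □

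## 3. Contractibility and exact reformulations

Let $\varphi(a,b)=a+b-\sqrt{a^2+b^2}$ and

$$\Psi(w)=\tfrac12\sum_{i=1}^n\varphi(x_i,y_i)^2. \tag{3}$$

This function is $C^1$ [9]. For $w\ge0$, its derivatives with respect to $x_i$ and $y_i$ are both positive if $x_iy_i>0$, and both zero otherwise.

The multiplier computation below is of the kind used in [2], [9], [16]. The idea of obtaining connectedness from a merit function appears in [8].

**Lemma 3.1.** *If there is no obstruction and $q$ is feasible, then $\Omega=\mathcal F_R$ and the function* (3) *form an exact reformulation.*

*Proof.* Condition (E1) is clear, and (E2) follows from compactness. An accumulation point of a sequence with $\gamma\to0$ is stationary. So for (E3) it is enough to show that every stationary point $w$ of $\Psi$ on $\mathcal F_R$ solves (1). Put $g=\nabla\Psi(w)\ge0$.

We first show that $w$ is stationary on all of $\mathcal F$. Write $w=w^0+r$, where $w^0$ is a convex combination of vertices and $r\ge0$ is a recession direction of $\mathcal F$. Let $\hat w\in\mathcal F$. Since $\|w^0\|_1<R$, the point $(1-t)w^0+t\hat w$ lies in $\mathcal F_R$ for small $t>0$. Therefore

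$$0\le\langle g,(1-t)w^0+t\hat w-w\rangle=-(1-t)\langle g,r\rangle+t\langle g,\hat w-w\rangle\le t\langle g,\hat w-w\rangle.$$

By linear programming duality there are now $\lambda\in(0^+\mathcal P)^*$ and $\nu\ge0$ with

$$g=(M^T\lambda,-N^T\lambda)+\nu,\qquad\langle\nu,w\rangle=0.$$

If $x_iy_i>0$, this gives the first alternative in (2). If $x_iy_i=0$, it gives the second. Since $\lambda$ is not an obstruction, $x_iy_i=0$ for all $i$. □

**Theorem 3.1.** *For given $M$, $N$ and $\mathcal P$, the following are equivalent.*

(a) *There is no obstruction.*

(b) *Problem* (1) *has an exact reformulation for every feasible $q$.*

(c) *$\mathcal S(q)$ is nonempty and contractible for every feasible $q$.*

(d) *$\mathcal S(q)$ has Euler characteristic one for every feasible $q$.*

*Proof.* Lemma 3.1 gives (a) ⇒ (b), and (c) ⇒ (d) is clear.

(b) ⇒ (c). Lemma 2.3 shows that $\inf_\Omega\Psi=0$, so $\mathcal S\ne\emptyset$ by (E2). Take $\delta$ from Lemma 2.1. By (E2) there is $\eta>0$ such that $(w,z)\in\Omega$ and $\Psi(w,z)\le\eta$ imply $w\in\mathcal S^\delta$.

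Let $C$ be the convex hull of $\{(w,z(w)):w\in\mathcal S_R\}$. It is a compact convex subset of $\Omega$. Take $T$ from Lemma 2.3. The inclusion $\mathcal S_R\to\mathcal S^\delta$ is the composition of $w\mapsto(w,z(w))$, the map $T$, and the projection onto $w$. It factors through the convex set $C$, so it is null-homotopic. It is also a homotopy equivalence. Hence $\mathcal S_R$ is contractible, and so is $\mathcal S$.

(d) ⇒ (a). On $\mathcal F$, expanding the product $\prod_i(1_{\{x_i=0\}}+1_{\{y_i=0\}}-1_{\{x_i=y_i=0\}})$ gives

$$1_{\mathcal S(q)}=\sum_\sigma(-1)^{n-|\sigma|}1_{\mathcal S_\sigma(q)},$$

where the sum runs over all selections. The set $\mathcal S_\sigma(q)$ is nonempty exactly when $q$ lies in the polyhedron $K_\sigma=\operatorname{pos}\sigma-\mathcal P$. The feasible vectors $q$ form the polyhedron $K=\operatorname{pos}\{c_1,d_1,\dots,c_n,d_n\}-\mathcal P$. Applying $\chi$ for each $q$ and using (d), we obtain

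$$\sum_\sigma(-1)^{n-|\sigma|}1_{K_\sigma}=1_K\quad\text{on }\mathbb R^m. \tag{4}$$

Suppose that $\lambda$ is an obstruction, positive on exactly $k\ge1$ pairs. The number $\beta=\min_{u\in\mathcal P}\langle\lambda,u\rangle$ is finite. Put $H=\{q:\langle\lambda,q\rangle\ge1-\beta\}$. Then $K$ meets $H$, and $K_\sigma$ meets $H$ exactly when $\sigma$ chooses a member of a positive pair.

The sum of $(-1)^{n-|\sigma|}$ over all selections is $1$. Over the selections avoiding the $k$ positive pairs it is $(-1)^k$. Multiplying (4) by $1_H$ and applying $\chi$ therefore gives $1-(-1)^k=1$, a contradiction. □

**Corollary 3.1.** *Suppose that $MN^T$ is copositive on $(0^+\mathcal P)^*$. Then every feasible problem* (1) *has a contractible solution set. In particular, an isolated solution is the only solution.*

*Proof.* An obstruction would satisfy $\langle\lambda,MN^T\lambda\rangle=\sum_i(M^T\lambda)_i(N^T\lambda)_i<0$. □

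All the products in this sum are nonpositive. So the conclusion also holds under Gowda's row sufficiency [10], which requires them all to vanish in that case.

## 4. The horizontal and the classical problem

Consider $n$ pairs $(c_i,d_i)$ in an $n$-dimensional real vector space $V$, and let $K$ be the convex cone generated by all $2n$ vectors. A *basis cone* is a cone $\operatorname{pos}\sigma$, where $\sigma$ is a full selection that is a basis of $V$. Basis cones are counted by their selections.

We say that the pairs *tile* if $K$ has nonempty interior and almost every point of $K$ lies in exactly one basis cone. For $n=0$ this holds trivially.

We begin with a lemma in the plane. Let $L=\{(s,t)\ge0:st=0\}$. An *increasing interval* is a closed segment of positive length, a closed ray or a line which is parallel to a nonzero vector of $\mathbb R^2_+$. Its least and greatest points, when they exist, are its *bottom* and *top*.

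**Lemma 4.1.** *Let $\Gamma_1,\dots,\Gamma_k$ be increasing intervals, and let $\nu(p)$ be the number of them that meet $p+L$. Suppose that $\nu=1_D$ almost everywhere, where $D$ is nonempty, closed and convex and $D-\mathbb R^2_+=D$. Then the intervals can be numbered so that $\Gamma_1$ has no bottom, the top of $\Gamma_j$ is the bottom of $\Gamma_{j+1}$ for $j<k$, and $D=\Gamma_k-\mathbb R^2_+$.*

*Proof.* The function $u\mapsto\min(u_1-p_1,u_2-p_2)$ has zero set $p+L$ and is nondecreasing along each $\Gamma_j$. Hence, almost everywhere,

$$\nu=\sum_j\big(1_{\Gamma_j-\mathbb R^2_+}-1_{b_j-\mathbb R^2_+}\big), \tag{5}$$

where $b_j$ is the bottom of $\Gamma_j$, and the second term is omitted if there is no bottom. If $\Gamma_j$ has a top, then $\Gamma_j-\mathbb R^2_+$ is the quadrant below that top. Otherwise it is the whole plane or a half-plane bounded by a horizontal or vertical line.

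Fix a point $p$. Near $p$, the right side of (5) is constant on each of the four open quadrants with corner $p$. Denote these values by $\nu_{--},\nu_{-+},\nu_{+-},\nu_{++}$; each is $0$ or $1$. By (5),

$$\nu_{--}-\nu_{-+}-\nu_{+-}+\nu_{++}=\#\{\text{tops at }p\}-\#\{\text{bottoms at }p\}. \tag{6}$$

Since $D-\mathbb R^2_+=D$, we have $\nu_{--}\ge\max(\nu_{-+},\nu_{+-})$. If $\nu_{-+}=\nu_{+-}=1$, then $D$ contains $p$, $p+(\varepsilon,0)$ and $p+(0,\varepsilon)$ for small $\varepsilon>0$. Convexity then gives $\nu_{++}=1$. So (6) is always nonnegative.

We can therefore assign injectively, to each interval with a bottom, a predecessor whose top is that bottom. No cycle arises, because the sum of the coordinates increases strictly along each interval. Thus the intervals split into chains, each beginning with an interval that has no bottom.

Along a chain, (5) telescopes to $1_{\Gamma-\mathbb R^2_+}$, where $\Gamma$ is the last interval. Any two such sets share a quadrant, while $\nu\le1$ almost everywhere. Since $D$ has interior points, there is exactly one chain. Finally, $D$ and $\Gamma-\mathbb R^2_+$ are closed convex sets with interior points which agree almost everywhere, so they are equal. □

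**Lemma 4.2.** *Suppose that $n\ge1$ pairs tile. Let $\theta>0$ and $g=c_n-\theta d_n$. Then $g\ne0$. If $\pi:V\to V/\mathbb Rg$ is the quotient map, then the pairs $(\pi c_i,\pi d_i)$, $i<n$, tile, and the cone they generate is $\pi(K)$.*

*Proof.* Write $c=c_n$ and $d=d_n$. Let $\Sigma$ be the set of selections $\sigma$ of one member from each of the first $n-1$ pairs such that $(\sigma,c)$ or $(\sigma,d)$ is a basis. This set is nonempty.

*Step 1: the bases of the quotient.* For $\sigma\in\Sigma$, let $\ell_\sigma$ be a nonzero linear form vanishing on $\sigma$. If $\ell_\sigma(c)\ell_\sigma(d)>0$, then the basis cones $\operatorname{pos}(\sigma,c)$ and $\operatorname{pos}(\sigma,d)$ lie on the same side of a common facet, so their interiors meet. This is excluded. We may therefore normalize so that

$$\ell_\sigma(c)\ge0\ge\ell_\sigma(d),\quad\text{not both zero.} \tag{7}$$

Then $\ell_\sigma(g)>0$. Hence $g\neq0$, and $\pi\sigma$ is a basis of $V/\mathbb Rg$. Conversely, if $\pi\sigma$ is a basis, then so is $(\sigma,g)$, and hence $\sigma\in\Sigma$.

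*Step 2: reduction to the plane.* Almost every $q\in K$ has the following properties. The first follows from Fubini's theorem.

1. For almost every $(s,t)\in\mathbb R^2$, the number of basis cones containing $q-sc-td$ is $1_K(q-sc-td)$.
2. For no $\sigma\in\Sigma$ is $q$ on the boundary of the full-dimensional cone $\operatorname{pos}\sigma+\operatorname{span}\{c,d\}$.
3. For no $\sigma\in\Sigma$ is $\pi q$ on the boundary of $\operatorname{pos}\pi\sigma$.

Fix such a $q$ and define

$$D=\{(s,t):q-sc-td\in K\},\qquad\Gamma_\sigma=\{(s,t):q-sc-td\in\operatorname{pos}\sigma\}\quad(\sigma\in\Sigma).$$

The set $D$ is closed and convex and contains $0$. Since $c,d\in K$, it satisfies $D-\mathbb R^2_+=D$.

The set $\Gamma_\sigma$ is a closed convex subset of the line $s\ell_\sigma(c)+t\ell_\sigma(d)=\ell_\sigma(q)$. By (7), this line has a nonnegative direction. If $\Gamma_\sigma\ne\emptyset$, then by property 2 some $q-sc-td$ lies in the relative interior of $\operatorname{pos}\sigma$. So every nonempty $\Gamma_\sigma$ is an increasing interval.

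Let $p=(s,t)$. The point $q-sc-td$ lies in $\operatorname{pos}(\sigma,c)$ exactly when $\Gamma_\sigma$ meets the horizontal ray of $p+L$. It lies in $\operatorname{pos}(\sigma,d)$ exactly when $\Gamma_\sigma$ meets the vertical ray.

If $(\sigma,c)$ is not a basis, then $\Gamma_\sigma$ is horizontal and meets the horizontal ray only for a null set of points $p$. The same holds for $d$ and the vertical ray. Also, $\Gamma_\sigma$ meets both rays only if $p\in\Gamma_\sigma$. By property 1, the number of sets $\Gamma_\sigma$ meeting $p+L$ is therefore $1_D(p)$ for almost every $p$.

*Step 3: crossing a line.* By Lemma 4.1, the nonempty sets $\Gamma_\sigma$ form a single increasing path with no bottom. Since $0\in D$, this path contains a nonnegative point. The function $\theta s+t$ increases strictly along the path, tends to $-\infty$ at its lower end, and takes a nonnegative value. So it vanishes at exactly one point of the path.

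At a point $(s,-\theta s)$ we have $q-sc-td=q-sg$. Thus $\Gamma_\sigma$ meets the line $\theta s+t=0$ exactly when $\pi q\in\operatorname{pos}\pi\sigma$. If it did so at an endpoint, then $q-sg$ would lie on the relative boundary of $\operatorname{pos}\sigma$, contrary to property 3. Hence $\pi q\in\operatorname{pos}\pi\sigma$ for exactly one $\sigma\in\Sigma$.

This holds for almost every $q\in K$. Over each interior point of $\pi(K)$, the fiber of $\pi$ in $K$ has positive length. By Fubini's theorem, almost every point of $\pi(K)$ lies in exactly one of the cones $\operatorname{pos}\pi\sigma$, $\sigma\in\Sigma$. These finitely many closed cones therefore cover $\pi(K)$. So the projected pairs generate $\pi(K)$, and they tile by Step 1. □

**Theorem 4.1.** *Let $m=n$, $\mathcal P=\{0\}$ and $\operatorname{rank}[M\ N]=n$. Assume that* (1) *is solvable for every feasible $q$. Then the following are equivalent.*

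(a) *The basis cones have pairwise disjoint interiors.*

(b) *$M+N\Theta$ is nonsingular for every positive diagonal matrix $\Theta$.*

(c) *There is no obstruction in $\mathbb R^n$.*

(d) *$\mathcal S(q)$ is contractible for every feasible $q$.*

(e) *$\mathcal S(q)$ is connected for every feasible $q$.*

*Proof.* By the hypotheses, $K$ has interior points and is covered by the cones of the full selections. Those which are not basis cones are null sets. So (a) says that the pairs tile.

(a) ⇒ (b). Let $\Theta=\operatorname{diag}(\theta_i)$ and $g_i=c_i-\theta_id_i$. These vectors are the columns of $M+N\Theta$. Applying Lemma 4.2 successively for $i=n,\dots,1$ shows that $g_i$ is nonzero modulo $\operatorname{span}\{g_{i+1},\dots,g_n\}$. So the columns are independent.

(b) ⇒ (a). Suppose that $q$ is interior to the basis cones of two different selections. For $0<\varepsilon<1$, replace $c_i,d_i$ by $c_i-\varepsilon d_i$ and $d_i-\varepsilon c_i$. For small $\varepsilon$, the point $q$ is still interior to both perturbed cones. This gives two different solutions of $Mx-Ny=q$ all of whose pairs $(x_i,y_i)$ lie on

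$$\{(t,-\varepsilon t):t\ge0\}\cup\{(-\varepsilon t,t):t\ge0\}.$$

This set is the graph of a strictly decreasing function. Hence the difference $(u,v)\ne0$ of the two solutions satisfies $v=-\Theta u$ for a positive diagonal $\Theta$. Then $u\neq0$ and $(M+N\Theta)u=0$, contrary to (b).

(a) ⇒ (c). We show by induction on $n$ that tiling pairs admit no obstruction, viewed as a linear form on $V$. This is trivial for $n=0$.

Let $n\ge1$ and let $\lambda$ be an obstruction. After renumbering, $\lambda(c_n)>0$ and $\lambda(d_n)>0$. Apply Lemma 4.2 with $\theta=\lambda(c_n)/\lambda(d_n)$. Since $\lambda(g)=0$, the form $\lambda$ descends to $V/\mathbb Rg$, with the same values on the remaining pairs.

The vector $\pi c_n$ lies in $\pi(K)$, which is generated by the remaining pairs. As $\lambda(c_n)>0$, the form is positive on some remaining vector, and hence on its whole pair. So it is an obstruction for $n-1$ tiling pairs, contradicting the induction hypothesis.

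(c) ⇒ (d) is contained in Theorem 3.1, and (d) ⇒ (e) is clear.

(e) ⇒ (a). Suppose that the interiors of two basis cones meet. Choose $q$ in both interiors and outside the cones of all full selections that are not bases. Then $\mathcal S(q)$ is finite and has at least two points, so it is disconnected. □

**Corollary 4.1.** *Let $M$ be a real square matrix, and consider the LCP, that is, $N=I$ and $\mathcal P=\{0\}$.*

(i) *(Conjecture of Jones and Gowda.) If $M\in P_0\cap Q_0$, then every nonempty solution set is contractible, and in particular connected. Conversely, a $Q_0$-matrix whose solution sets are all connected is in $P_0$.*

(ii) *(Stone's conjecture.) A $Q_0$-matrix is fully semimonotone if and only if it is in $P_0$.*

(iii) *$M\in P_0\cap Q_0$ if and only if there is no obstruction.*

*Proof.* The coefficients of the multiaffine polynomial $\det(M+\Theta)$ are the principal minors of $M$, including the empty minor $1$. Any one monomial dominates when its variables tend to $\infty$ and the others tend to $0$. Hence Theorem 4.1(b) is equivalent to $M\in P_0$, and (i) follows.

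A fully semimonotone matrix satisfies Theorem 4.1(a), so it is in $P_0$ if it is in $Q_0$. The converse, that $P_0$-matrices are fully semimonotone, is classical [7]. This proves (ii).

For (iii), note that the absence of obstructions implies $M\in Q_0$ by Theorem 3.1, and apply Theorem 4.1. □

The sign condition also gives boundedness under strict feasibility, as in the monotone case.

**Corollary 4.2.** *Suppose that the hypotheses and the equivalent conditions of Theorem* 4.1 *hold. If $Mx-Ny=q$ for some $x,y>0$, then $\mathcal S(q)$ is compact.*

*Proof.* Strict feasibility means that $q\in\operatorname{int}K$. Suppose that a nonempty $\mathcal S_\sigma(q)$, with $\sigma$ full, has a recession direction $r\ne0$. Let $J$ be the set of pairs on which $r$ is nonzero. For $\varepsilon>0$, define $\omega_i\in\mathbb R^2$ as follows. Its entry for the unchosen variable is $1$. Its entry for the chosen variable is $0$ if $i\in J$ and $\varepsilon$ otherwise.

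We claim that no $(u,v)$ with $Mu=Nv$ satisfies $\langle\omega_i,(u_i,v_i)\rangle>0$ for $i\in J$ and $\langle\omega_i,(u_i,v_i)\rangle=0$ for $i\notin J$. Indeed, for large $t$, every pair of the nonzero vector $(u,v)-tr$ would then be zero or have entries of strictly opposite signs. This contradicts Theorem 4.1(b).

By Motzkin's theorem of the alternative, there are $\lambda$ and numbers $\kappa_i$, nonnegative and not all zero on $J$, such that $(\langle\lambda,c_i\rangle,\langle\lambda,d_i\rangle)=\kappa_i\omega_i$ for all $i$. If some $\kappa_i$ were negative, $-\lambda$ would be an obstruction. So $\lambda$ is nonzero and nonnegative on $K$.

Normalize $\lambda$ and let $\varepsilon\to0$ along a subsequence. The limit is nonzero, nonnegative on $K$, and zero on $\operatorname{pos}\sigma$. Since $q\in\operatorname{pos}\sigma$, this contradicts $q\in\operatorname{int}K$. □

## 5. Examples

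**Example 5.1.** Let $m=n=1$, $M=N=1$, $\mathcal P=[0,\infty)$ and $q=-1$. Then $MN^T$ is positive definite, and

$$\mathcal S=\{(x,0):x\ge0\}\cup\{(0,y):0\le y\le1\}.$$

So contractibility cannot be replaced by convexity in Corollary 3.1.

**Example 5.2.** Consider the LCP with

$$M=\begin{pmatrix}0&-1&0\\0&0&1\\-1&0&0\end{pmatrix}.$$

The values of $\lambda$ on the three pairs are $(-\lambda_3,-\lambda_1)$, $(-\lambda_1,-\lambda_2)$ and $(\lambda_2,-\lambda_3)$. In an obstruction, one positive pair would force all three to be positive, which is impossible. So $M\in P_0\cap Q_0$.

The vector $\lambda=(1,0,1)$ shows that $M$ is not row sufficient. For $y=Mx+(1,0,1)^T$, the solutions $x$ form the broken line through $(0,0,0)$, $(0,1,0)$ and $(1,1,0)$. So $M$ is not column sufficient either.

**Example 5.3.** The solvability hypothesis of Theorem 4.1 cannot be omitted. Let

$$M_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad M_2=\begin{pmatrix}0&0&0\\-1&1&0\\-1&2&0\end{pmatrix}.$$

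The basis cones of $M_1$ are two opposite quadrants, but $M_1\notin P_0$. The matrix $M_2$ is in $P_0$. For $y=M_2x+(0,1,0)^T$, however, the values of $x_1$ on the solution set form the disconnected set $\{0\}\cup[2,\infty)$.

**Example 5.4.** The natural analogue of the conjecture of Jones and Gowda fails for the XLCP. Let $k\ge1$, $m=1$ and $n=k+1$, and take the constraint

$$Mx-Ny=\sum_{i=1}^k(x_i+y_i)-y_n\ge q.$$

The problem is solvable for every $q$. The matrix $M+N\Theta$ has full row rank for every positive diagonal $\Theta$, because its last entry is $\theta_n$. Nevertheless $\lambda=1$ is an obstruction.

For $q>0$, shrink $(x_n,y_n)$ to zero and put $u_i=x_i-y_i$. This shows that $\mathcal S(q)$ is homotopy equivalent to $\{u\in\mathbb R^k:\|u\|_1\ge q\}$, and hence to the sphere $S^{k-1}$. By the proof of Theorem 3.1, these problems have no exact reformulation. For $k\ge2$ all the solution sets are connected, so in the XLCP connectedness does not imply contractibility.

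## 6. Conclusion

The sign condition (2) determines when all feasible translates of an XLCP have contractible solution sets, and when they all have exact reformulations. Whenever such reformulations exist for all feasible translates, the Fischer–Burmeister merit function on a truncated feasible set already provides them. For the LCP the resulting class is $P_0\cap Q_0$, and the elimination argument behind this fact proves the conjectures of Jones–Gowda and Stone. These results are qualitative: they give no bound on the number of iterations needed to solve a problem in this class.
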